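# Limits of resolution scanning and recursion in modularity maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiresolution modularity may miss a pronounced community structure at every single resolution. We determine when the communities can still be collected from different resolutions. A community is described by its internal expansion $c$ and by a bound $\mu<1/2$ on the fraction of any vertex's edges that cross its boundary. We consider exact maximizers and take the worst case over graphs. The best Jaccard overlap of a community with a module, over all resolutions, is then $1$ for $c>3\mu$, $(c-2\mu)/(c-\mu)$ for $2\mu<c<3\mu$, and $0$ for $c\le2\mu$. For $c<2\mu$ we construct graphs in which no module resembles any planted community at any resolution, although the range of resolutions that is safe against merging and against splitting is arbitrarily wide. For graphs partitioned into such communities we also find the sharp recovery thresholds of two recursive procedures: $c=3\mu$ at fixed resolution, and $c=8\mu/3$ at the resolution of the first split.

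## I. Introduction

Communities of a network are commonly sought by maximizing the modularity of Newman and Girvan [1]. The measure overlooks small communities [2], and versions with a resolution parameter were introduced to control the scale [3,4]. Lancichinetti and Fortunato [5] showed that tuning the parameter is not enough. Small communities are merged below a value $\lambda_2$, large ones are split above a value $\lambda_1$, and heterogeneous sizes give $\lambda_1<\lambda_2$. Related bounds appear in Refs. [6,7]. They also argued that the result is hard to "heal", because it contains errors of both kinds.

Their examples show that the communities need not appear *together*. Each one might still appear at a resolution of its own. Methods that scan the parameter [8,9] rely on this, and other methods repeat the optimization inside the modules [2,7,10]. In reply to Ref. [5], Granell, Gómez and Arenas [11] proposed dividing each subgraph at the lowest resolution that splits it, and tested the idea on one of its examples. The strongest form of the negative result would be a graph whose communities never appear at all. We determine when such graphs exist.

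The closest rigorous result we know is by Louf, McDiarmid and Skerman [12]. For standard modularity, they proved that a connected component is split when its relative size exceeds its expansion, and is kept whole when its relative size is smaller. This is the case without external edges. Boedihardjo, Deng and Strohmer [13], improving on Ref. [14], gave a sharp condition for a partition to minimize the ratio cut when the number of clusters is known. On the negative side, Kehagias and Pitsoulis [15] and Schaub et al. [16] showed that modularity fragments elongated communities. Our communities are instead expanders, they have external edges, and all resolutions are allowed.

We measure the internal expansion of a community by a number $c$, and assume that no vertex has more than a fraction $\mu<1/2$ of its edges across the boundary. Large random communities of high degree have $c\simeq1-\mu$. For exact maximizers, the following guarantees hold in every graph, whatever the number and sizes of the communities. The two recursions require the whole graph to be partitioned into communities.

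| Guarantee | Condition | For $c=1-\mu$ |
|---|---|---|
| Each community is a module at some resolution | $c>3\mu$ | $\mu<1/4$ |
| Recursion at a suitable fixed resolution is exact | $c>3\mu$ | $\mu<1/4$ |
| Recursion at the first split is exact | $c>8\mu/3$ | $\mu<3/11$ |
| Each community has an overlap bounded away from zero with a module at some resolution | $c>2\mu$ | $\mu<1/3$ |

Each guarantee fails on some graph when its inequality is strictly reversed. The cause is a third bias, which we call *recombination*: a community is cut into fragments and each fragment joins its outside neighbors. This can raise modularity even when every split and every merger, taken alone, lowers it.

In Section II we prove the guarantees. In Section III we construct graphs showing that they cannot be improved. Section IV contains our conclusions.

## II. The problem of finding a community at its own resolution

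### A. Communities, modules and visibility

Graphs are simple, with $M$ edges and no isolated vertices. We write $K(X)$ for the total degree of a vertex set $X$, $\bar X$ for its complement, and $e(X,Y)$ for the number of edges between disjoint sets. The modularity of a partition $\mathcal T$ at resolution $\lambda\ge0$ is [3]

$$Q_\lambda(\mathcal T)=\sum_{T\in\mathcal T}\left[\frac{k_{in}^T}{2M}-\lambda\Big(\frac{K(T)}{2M}\Big)^2\right],\tag{1}$$

where $k_{in}^T$ is twice the number of edges inside $T$. A partition is *optimal* if it maximizes $Q_\lambda$, and its parts are then called *modules*.

Fix $0<\mu<1/2$ and $0<c\le1-\mu$. A nonempty set $S$ is a *community* if it satisfies two conditions.

* **Mixing.** Every vertex of the graph has at most a fraction $\mu$ of its edges between $S$ and $\bar S$.
* **Expansion.** Every $X\subset S$ satisfies

$$e(X,S\setminus X)\ge c\,\frac{K(X)\,K(S\setminus X)}{K(S)}.\tag{2}$$

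Equation (2) is the expansion by products of Ref. [12], with degrees taken in the whole graph. A partition into communities is called *planted*.

Let $s=K(S)/2M$. If the weakest cut of $S$ is the bisection studied in Ref. [5], then $c=2\alpha_{\mathcal S}(1-\mu)$ in the notation of that paper, and its splitting threshold is $\lambda_1=c/s$.

The *overlap* of two sets is $K(S\cap T)/K(S\cup T)$. Choose an optimal partition for every $\lambda$. The *visibility* of $S$ is the supremum of its overlaps with the modules of these partitions. All our bounds hold however ties between optimal partitions are broken.

We shall need a bound on the size of modules, similar to that of Ref. [17]. Replacing a module by singletons cannot increase $Q_\lambda$, and $k_{in}^T\le K(T)$. Hence, if $k_{max}$ is the largest degree,

$$K(T)\le 2M/\lambda+k_{max}.\tag{3}$$

### B. Keeping a community whole

We first ask when an optimal partition can split a community $S$. Let $T_1,T_2,\dots$ be the modules that meet $S$, and put

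$$X_i=T_i\cap S,\qquad R_i=T_i\setminus S,\qquad x_i=\frac{K(X_i)}{K(S)},\qquad m_i=\min\Big\{x_i,\frac{K(R_i)}{K(S)}\Big\}.$$

Choose an index $i$ with probability $x_i$ and move all of $S$ into $T_i$. We compute the expected change $\Delta$ of $2MQ_\lambda$.

Pairs of vertices outside $S$ are unaffected. By Eq. (2), pairs inside $S$ contribute at least $K(S)(c-\lambda s)\sum_ix_i(1-x_i)$.

For pairs with one vertex in $S$, the expected null-model term is unchanged, because $x_iK(S)K(R_i)=K(X_i)K(R_i)$. Their edge term changes by

$$2\sum_i\big[x_i\,e(S,R_i)-e(X_i,R_i)\big]\ge-2\sum_i(1-x_i)\,e(X_i,R_i).$$

The mixing condition gives $e(X_i,R_i)\le\mu m_iK(S)$. Therefore

$$\frac{\Delta}{K(S)}\ge(c-\lambda s)\sum_ix_i(1-x_i)-2\mu\sum_im_i(1-x_i).\tag{4}$$

Let $m=\sum_im_i$, so that $m\le\min\{1,1/s-1\}$. The function $ab/(a+b)$ is nondecreasing in both arguments, which gives $m_i(m-m_i)\le m\,x_i(1-x_i)$. Using also $(x_i-m_i)(x_j-m_j)\ge0$, we find

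$$2\sum_im_i(1-x_i)=\sum_{i\ne j}(m_ix_j+m_jx_i)\le\sum_{i\ne j}(x_ix_j+m_im_j)\le(1+m)\sum_ix_i(1-x_i).$$

If $S$ is split, the last sum is positive. Optimality requires $\Delta\le0$. Thus *no optimal partition splits $S$ when*

$$\lambda s+\mu\min\{2,1/s\}<c.\tag{5}$$

The second term is the allowance for recombination. Without it, Eq. (5) would read $\lambda<\lambda_1$.

### C. Isolating a community

Suppose that $\lambda s<c-2\mu$. By Eq. (5), $S$ lies in one module $S\cup R$, with $R$ disjoint from $S$. Put $r=K(R)/K(S)$. Separating $R$ from $S$ cannot increase modularity, so

$$\lambda s\,r\le\frac{e(S,R)}{K(S)}\le\mu\min\{1,r\}.\tag{6}$$

If $\lambda s>\mu$, this forces $r=0$. In any case the overlap $1/(1+r)$ is at least $\lambda s/(\lambda s+\mu)$, and we may let $\lambda s$ approach $c-2\mu$. We have proved the following.

**Result 1.** *In any graph, a community is a module of every optimal partition whenever*

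$$\mu<\lambda s<c-2\mu.\tag{7}$$

*This interval is nonempty for $c>3\mu$. For $c>2\mu$, the visibility of every community is at least $(c-2\mu)/(c-\mu)$.*

### D. Conditions for healing the partition

We now assume that a planted partition exists, and examine three ways of recovering it.

*Scanning.* Let $c>3\mu$ and $1<\rho<(c-2\mu)/\mu$. The values $\lambda=\mu\rho^j$ with $1\le j\le1+\log_\rho(2M)$ meet every interval (7). So every planted community occurs among the corresponding modules.

It remains to recognize the communities. Suppose that a set $T$ satisfies the mixing condition and contains a fraction $0<x<1$ of the total degree of a community. Then $cx(1-x)\le\mu\min\{x,1-x\}$, that is,

$$1-\mu/c\le x\le\mu/c.\tag{8}$$

This is impossible for $c>2\mu$, so $T$ is a union of planted communities. The planted communities are therefore the inclusion-minimal sets among the scanned modules that satisfy the mixing condition.

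*Recursion at fixed resolution.* Here one maximizes $Q_\lambda$ and repeats on the subgraph induced by each module, with degrees recomputed. A branch stops when its subgraph is returned undivided.

In a subgraph induced by a union of planted communities, both defining conditions still hold. External fractions can only decrease, and so can the right side of Eq. (2). It is therefore enough to analyze one step.

For a nonempty proper subset $T$, define

$$\phi(T)=\frac{e(T,\bar T)}{K(T)},\qquad\sigma(T)=\phi(T)+\phi(\bar T),\qquad\lambda_0=\min_T\sigma(T).$$

The modularity of a nontrivial partition exceeds that of the undivided graph by

$$\sum_{T\in\mathcal T}\frac{K(T)K(\bar T)}{(2M)^2}\,\big[\lambda-\sigma(T)\big].\tag{9}$$

So the undivided graph is optimal exactly when $\lambda\le\lambda_0$. This connection with the sparsest cut is known [18].

A community with $s<1$ has $\sigma(S)\le\mu/(1-s)$. Hence $\lambda_0\le2\mu$ when there are at least two planted communities, whereas $\lambda_0\ge c$ when there is only one.

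Take $c>3\mu$ and $2\mu<\lambda<c-\mu$. A graph with several planted communities is then divided. The left side of Eq. (5) is increasing for $s\le1/2$ and convex for $s\ge1/2$. Its values at $s=1/2$ and $s=1$ are $\lambda/2+2\mu$ and $\lambda+\mu$, both below $c$. No community is ever split, and the recursion ends at the planted partition.

*Recursion at the first split.* This is the analogue for Eq. (1) of the proposal in Ref. [11]. If $\lambda_0>2\mu$ one stops. Otherwise one divides the graph along a minimizer $T$ of $\sigma$ and repeats on both sides. We show that $T$ splits no planted community when $c>8\mu/3$.

By Eq. (9), the partition $\{T,\bar T\}$ is optimal at $\lambda_0$. Suppose there are at least three planted communities, and let $S$ be one of them. Another has relative size at most $(1-s)/2$, so $\lambda_0\le2\mu/(1+s)$. The left side of Eq. (5) is then at most

$$\mu\Big[\frac{2s}{1+s}+\min\{2,1/s\}\Big]\le\frac{8\mu}{3},\tag{10}$$

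because the bracket increases up to $s=1/2$ and decreases afterwards. Thus $S$ is not split.

For two planted communities $S_1,S_2$ we need a degree-weighted version of the two-cluster case of Ref. [13], which we prove directly. Let $X_i=T\cap S_i$, $x_i=K(X_i)/K(S_i)$ and $y_i=K(X_i)/K(T)$, labeled so that $y_1\ge y_2$. Write $\mu_iK(X_i)$, with $0\le\mu_i\le\mu$, for the number of edges from $X_i$ to the other community.

At least $\max\{0,\mu_1K(X_1)-\mu K(X_2)\}$ edges join $X_1$ to $S_2\setminus T$. Together with Eq. (2), $c>2\mu$ and $0\le x_1\le1$, this gives

$$\phi(T)\ge2\mu\sum_iy_i(1-x_i)+x_1(\mu_1y_1-\mu y_2)\ge2\mu-\sum_ix_i(2\mu-\mu_i).\tag{11}$$

The second inequality holds because its two sides differ by $x_1y_2(\mu-\mu_1)+x_2(2\mu y_1-\mu_2)\ge0$. The first is strict if $T$ splits a community. In that case, adding Eq. (11) for $T$ and for $\bar T$ gives $\sigma(T)>\phi(S_1)+\phi(S_2)=\sigma(S_1)$, a contradiction.

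**Result 2.** *Suppose that the graph has a planted partition and that the optimizations are exact. For $c>3\mu$ the partition is recovered by the scan above, and also by recursion at any fixed $\lambda\in(2\mu,c-\mu)$. For $c>8\mu/3$ it is recovered by recursion at the first split.*

## III. Benchmark graphs that attain the bounds

### A. Block models

Our examples consist of finitely many *cells* $\omega$ with masses $w_\omega>0$. They are linked according to a symmetric nonnegative matrix $L$ with $\sum_{\omega'}L_{\omega\omega'}=w_\omega$. Cell $\omega$ contains $\lfloor qw_\omega\rfloor$ vertices. Two vertices in cells $\omega,\omega'$ are joined independently with probability $kL_{\omega\omega'}/(qw_\omega w_{\omega'})$, where $k=\sqrt q$. We let $q\to\infty$ after fixing all other parameters.

Two standard facts hold with probability tending to one. By the Chernoff bound, every vertex of $\omega$ has $kL_{\omega\omega'}/w_\omega+o(k)$ neighbors in $\omega'$, and so has degree $k+o(k)$. By the matrix Bernstein inequality [19], the adjacency matrix differs from its expectation by $O(\sqrt{k\ln q})=o(k)$ in operator norm. We fix graphs with these properties.

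If a set $T$ contains a fraction $f_\omega$ of each cell, put

$$t(T)=\sum_\omega w_\omega f_\omega,\qquad I(T)=\sum_{\omega,\omega'}L_{\omega\omega'}f_\omega f_{\omega'}.$$

Then $K(T)=kq\,t(T)+o(k)|T|$ and $k_{in}^T=kq\,I(T)+o(k)|T|$. With the rescaled resolution $g=\lambda/\sum_\omega w_\omega$, it follows that

$$\frac{2M}{kq}Q_\lambda(\mathcal T)=F_g(\mathcal T)+o(1)(1+g),\qquad F_g(\mathcal T)=\sum_{T\in\mathcal T}\big[I(T)-g\,t(T)^2\big],\tag{12}$$

uniformly in $\mathcal T$ and $g$. For $g\ge1$, Eq. (3) says that every module has $t\le1/g+o(1)$. Overlaps with a union of cells can be computed from masses, up to $o(1)$.

In every intended community $S$, each vertex spreads a fraction $c$ of its expected degree uniformly over $S$. A fraction at most $\mu$ goes to prescribed outside cells, and the remainder stays in the vertex's own cell. We write $h=1-\mu-c$.

The expected Laplacian of the subgraph on $S$ dominates that of a uniformly weighted complete graph of degree $(c+o(1))k$. By the two facts above, the actual Laplacian has second eigenvalue at least $(c-o(1))k$. Applying this to the indicator vector of $X$ gives Eq. (2), with $c-o(1)$ in place of $c$.

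To meet prescribed values of $c$ and $\mu$ exactly, we build each example with $c+\eta$ and $\mu-\eta$ for a small fixed $\eta>0$. This leaves $h$ unchanged and preserves the strict inequalities on which the examples depend. We omit $\eta$ from the notation.

### B. Hiding one community

We show that the visibility bound of Result 1 is exact. Let $c<3\mu$, and choose $r\ge1$ with $r(c-2\mu)<\mu$. Define

$$g_*=\frac{c}{1+2r},\qquad\delta=\mu-g_*r,\qquad h'=r-\mu-g_*r^2.$$

The choice of $r$ gives $\delta>0$, and hence $h'>r-\mu-\mu r>0$.

The community $S$ has $n$ cells of mass $1/n$. Its complement has $n$ cells of mass $r/n$, paired one to one with those of $S$. The matrix $L$ is defined as follows.

* On $S$, all entries are $c/n^2$, with $h/n$ added on the diagonal.
* On the complement, all entries are $g_*r^2/n^2$, with $h'/n$ added on the diagonal.
* Between the two sides, the entry is $\mu/n$ for paired cells and zero otherwise.

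Outside vertices send a fraction $\mu/r\le\mu$ of their edges to $S$, so the mixing condition holds.

Let $T$ contain fractions $u_i$ of the $i$th cell of $S$ and $v_i$ of its partner. Brackets denote averages over $i$. Put $x=\langle u\rangle$, $y=\langle v\rangle$ and $D=\langle u(1-v)\rangle$. Then $t=x+ry$ and

$$I=cx^2+g_*r^2y^2+2\mu(x-D)+h\langle u^2\rangle+h'\langle v^2\rangle.$$

The constants were chosen so that $cx^2+g_*r^2y^2-g_*t^2=2g_*r\,x(x-y)$. Since $x-y\le D$ and $0\le x\le1$, we get

$$I-g_*t^2\le(2\mu+h)x+h'y-2\delta D.$$

Summing over the parts of any partition gives

$$F_{g_*}(\mathcal T)\le F_*-2\delta\sum_TD(T),\qquad F_*=2\mu+h+h'.\tag{13}$$

The undivided graph attains $F_*$ at $g_*$. There are three ranges of resolution.

* For $g\le g_*$, the undivided graph beats $\mathcal T$ by at least $2\delta\sum_TD(T)$. This holds at $g_*$, and the advantage grows as $g$ decreases, because the undivided graph maximizes $\sum_Tt^2$.
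* For $g_*\le g\le1+r$, the right side of Eq. (13) also bounds $F_g(\mathcal T)$. The partition into the $n$ pairs of cells has $F_g\ge F_*-(1+r)^3/n$.
* For $g\ge1+r$, every module has mass at most $1/(1+r)+o(1)$. The same bound holds for its overlap with $S$, which has mass one.

In the first two ranges, Eq. (12) shows that every module has $D\le(1+r)^3/(2\delta n)+o(1)$. Up to $o(1)$, its overlap with $S$ is

$$\frac{x}{1+ry}\le\frac{y}{1+ry}+D\le\frac1{1+r}+D.$$

Taking $n$ and then $q$ large bounds the visibility by a number as close to $1/(1+r)$ as we wish. If $c>2\mu$, we can let $r$ approach $\mu/(c-2\mu)$. Otherwise $r$ can be arbitrarily large. Together with Result 1, this gives the exact worst case.

**Result 3.** *The infimum of the visibility, over all graphs and all their communities with parameters $(c,\mu)$, equals*

$$\begin{cases}1,&c>3\mu,\\[2pt]\dfrac{c-2\mu}{c-\mu},&2\mu<c<3\mu,\\[6pt]0,&c\le2\mu.\end{cases}\tag{14}$$

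For $c=1-\mu$, the guarantee drops abruptly from $1$ to $1/2$ as $\mu$ passes $1/4$. It then follows $(1-3\mu)/(1-2\mu)$ and vanishes at $\mu=1/3$.

### C. Hiding all communities

In the last example the complement of $S$ was not required to consist of communities. For $c<2\mu$ we now hide an entire planted partition. Put $\delta=\mu-c/2>0$ and choose integers

$$d\ge2,\qquad P\ge8d/\delta,\qquad n\ge16Pd^4/\delta.$$

The graph has a left and a right side. Each side has cells of mass $1/(Pnd)$, indexed by $(p,i,j)$ with $1\le p\le P$, $1\le i\le n$ and $1\le j\le d$.

* The left cells with given $(p,j)$ form a small community, of mass $1/(Pd)$.
* The right cells with given $j$ form a large community, of mass $1/d$.
* The $2d$ cells with given $(p,i)$ form a *row*. Every vertex spreads a fraction $\mu$ of its degree uniformly over the opposite side of its row.

We call the union of the rows with given $p$ a *patch*. For $c=1-\mu$, every planted community is an Erdős–Rényi graph. We will show that modules are either very small or close to unions of rows, which cut across the communities.

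Let $T$ contain fractions $u_{pij}$ of the left cells and $v_{pij}$ of the right cells. Subscripts on brackets indicate the indices averaged over, and plain brackets average over all indices. Define

$$a_{pi}=\langle u\rangle_j,\quad b_{pi}=\langle v\rangle_j,\quad A_p=\langle a\rangle_i,\quad B_p=\langle b\rangle_i,\quad x_{pj}=\langle u\rangle_i,\quad y_j=\langle v\rangle_{p,i}.$$

Let $U=\langle u\rangle$ and $V=\langle v\rangle$, so that $t=U+V$. The quantity

$$D=\langle a(1-b)+b(1-a)\rangle=t-2\langle ab\rangle$$

vanishes exactly on unions of rows. By construction,

$$I=c\langle x^2\rangle+c\langle y^2\rangle+2\mu\langle ab\rangle+h\langle u^2+v^2\rangle.\tag{15}$$

We use one elementary inequality. If $f,f'$ take values in $[0,1]$ and have means $z,z'$, then

$$z^2+\langle ff'\rangle\le z^2+\min\{z,z'\}\le z+zz'.\tag{16}$$

Indeed, the last difference is $z(z'-z)$ for $z'\ge z$, and $(z-z')(1-z)$ otherwise.

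Apply Eq. (16) to $u$ and $b$ as functions of $i$, and average over $p,j$. This gives $\langle x^2\rangle+\langle ab\rangle\le U+\langle AB\rangle$. Since $2\mu\langle ab\rangle=c\langle ab\rangle+\delta(t-D)$, we obtain

$$I\le cU+(\delta+h)t-\delta D+c\big(\langle AB\rangle+\langle y^2\rangle\big).\tag{17}$$

We bound the last term in two ways, adapted to the resolutions $g_1=c/4$ and $g_2=c(P+1)/4$.

First apply Eq. (16) to $v$ and $A$ as functions of $(p,i)$, and average over $j$. This gives $\langle y^2\rangle+\langle AB\rangle\le V+UV$. As $UV\le t^2/4$,

$$I-g_1t^2\le(c+\delta+h)t-\delta D.\tag{18}$$

For the second bound, $A_p\le PU$ gives $\langle AB\rangle\le PUV$. Moreover, $y_j\le dt$ and $y_j-U\le\langle v(1-a)\rangle_{p,i}$. Hence

$$\langle y^2\rangle-UV=\langle y(y-U)\rangle\le dt\,\langle b(1-a)\rangle\le dtD.$$

If $t\le\delta/(2cd)$, Eq. (17) therefore implies

$$I-g_2t^2\le cU+(\delta+h)t-\tfrac12\delta D.\tag{19}$$

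If $t>\delta/(2cd)$, our choice of $P$ gives $g_2t\ge1$, while Eq. (15) gives $I\le t-\mu D$. The left side of Eq. (19) is then at most $-\mu D$. So Eq. (19) holds for every set.

A patch has $U=V=1/P$, $D=0$ and $I=(c+2\mu+2h)/P+c/P^2$. It gives equality in both Eq. (18) and Eq. (19). The whole graph gives equality in Eq. (18). Over the parts of any partition, $U$ sums to $1$ and $t$ sums to $2$. We can now cover all resolutions.

* For $g\le g_1$, the undivided graph beats $\mathcal T$ by at least $\delta\sum_TD(T)$, by the argument of Section III B.
* For $g_1\le g\le g_2$, the partition into patches beats $\mathcal T$ by at least $\frac12\delta\sum_TD(T)$. This holds at both endpoints, and the difference is affine in $g$.
* For $g_2\le g\le Pd^2$, Eq. (19) gives $F_g(\mathcal T)\le2\mu+2h-\frac12\delta\sum_TD(T)$. The partition into rows has $F_g\ge2\mu+2h-4d^2/n$.
* For $g\ge Pd^2$, every module has mass at most $1/(Pd^2)+o(1)$. Its overlap with any planted community is at most $1/d+o(1)$.

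In the first three ranges, Eq. (12) shows that every module satisfies

$$D\le\frac{8d^2}{\delta n}+o(1)\le\frac1{2Pd^2}+o(1).\tag{20}$$

To turn this into a bound on overlaps, note that $u_{pij}\le\min\{1,d\,a_{pi}\}$, and therefore $u_{pij}\le b_{pi}+d\,a_{pi}(1-b_{pi})$. The mass of $T$ in the left cells with a given $j$ is thus $\langle u\rangle_{p,i}/d\le t/d+D$. The same bound holds on the right.

Each planted community lies on one side, has a single value of $j$, and has mass at least $1/(Pd)$. Its overlap with $T$ is consequently at most

$$\frac1d+PdD+o(1)\le\frac{3}{2d}+o(1).\tag{21}$$

Let us compare this with the criterion of Ref. [5]. Two planted communities on the same side share no edges. Between two on opposite sides, the entries of $L$ sum to $\mu$ times the product of their masses. So, up to $o(1)$, every merger lowers modularity for $g>\mu$. By Eq. (2), every split lowers it for $g<cd$. Hence $\lambda_1/\lambda_2\ge cd/\mu-o(1)$, which grows without bound with $d$.

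Finally, when $c>\mu$ the failure is not caused by a competing set of communities. In this paragraph $c,\mu$ denote the prescribed values, and we take $\eta<c-\mu$ and $P>(1-\mu/c)^{-2}$. Let $T$ be any community of the graph.

Suppose that $T$ meets both a large planted community $H$ and a small one $S$. Equation (8) gives $K(T)\ge(1-\mu/c)K(H)$. At most $\mu K(T\cap S)$ edges join $T\cap S$ to $T\setminus S$, so the expansion of $T$ gives $K(T\cap S)\ge(1-\mu/c)K(T)$. These bounds contradict $K(H)/K(S)=P+o(1)$.

Thus $T$ lies on one side. Being connected, it lies in a single planted community. If it were a proper subset of that community, Eqs. (2) and (8) would give $\phi(T)\ge(\mu-\eta-o(1))+(c-\mu)>\mu$, contrary to the mixing condition.

**Result 4.** *Let $c<2\mu$ and $\varepsilon>0$. There is a graph with a planted partition such that, for every $\lambda$, every module has overlap at most $\varepsilon$ with every planted community. The splitting and merging thresholds of this partition satisfy $\lambda_1/\lambda_2>1/\varepsilon$. If also $c>\mu$, the graph can be chosen to contain no other communities.*

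In particular, for every $1/3<\mu<1/2$ this happens with Erdős–Rényi communities in which each vertex has most of its neighbors.

### D. Failure of the healing procedures

It remains to show that the three thresholds of Result 2 are sharp.

*Scanning.* Let $c<3\mu$, and take the graph of Section III C with $d=n=1$ and $P$ large. It has one large community $H$ and $P$ small ones. Any partition having $H$ as a part satisfies $F_g\le2(1-\mu)-g$. Fix $g_0>0$ with $c-2\mu<g_0<\mu$.

For $g\le g_0$, attach a fraction $\beta$ of the small communities to $H$ and leave the others alone. This exceeds the bound by at least $2\beta(\mu-g_0)-\beta^2-1/P$, which is positive for $\beta$ near $\mu-g_0$ and $P$ large.

For $g\ge g_0$, the partition into patches exceeds the bound by at least $g(1-4/P)-(c-2\mu)$. For large $P$ this is at least a positive constant times $1+g$. By Eq. (12), $H$ is never a module.

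*Fixed resolution.* On a graph with two planted communities, the recursion succeeds only if its first step returns the planted partition. Let $c<3\mu$. Then every $\lambda$ satisfies $\lambda<2\mu$ or $\lambda>c-\mu$.

In the first case, take two cells of equal mass as the communities, each sending a fraction $\mu$ of its degree to the other. Up to $o(1)$, their modularity is $1-\mu-\lambda/2$. This is below the value $1-\lambda$ of the undivided graph.

In the second case, use cells of unit mass, with $P$ cells in one community and a single cell in the other. The only external entry of $L$ equals $\mu$, and joins the single cell to one cell of the large community. Moving the latter cell to the small community changes $F_g$ by

$$2\mu-2c\Big(1-\frac1P\Big)+\lambda\,\frac{2P-4}{P+1}.$$

As $P\to\infty$ this tends to $2(\lambda+\mu-c)>0$.

*First split.* Take four cells of unit mass, $A,X,Y,B$, with communities $A$, $X\cup Y$ and $B$. The external entries are $L_{AX}=L_{YB}=\mu$, and our convention gives $L_{XY}=c/2$. Up to $o(1)$,

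$$\sigma(A)=\sigma(B)=\frac{4\mu}3,\qquad\sigma(X\cup Y)=2\mu,\qquad\sigma(A\cup X)=\frac c2.$$

The cuts defined by $A$, $B$ and $X\cup Y$ are the only ones that respect the planted partition. For $c<8\mu/3$, every minimizer of $\sigma$ therefore splits a community.

**Result 5.** *For $c<3\mu$ there is a graph with a planted community that is a module at no resolution, and for each fixed $\lambda$ there is a graph with a planted partition that recursion at $\lambda$ fails to recover. For $c<8\mu/3$ there is a graph with a planted partition that recursion at the first split fails to recover.*

## IV. Conclusions

We have determined how far the negative result of Lancichinetti and Fortunato extends from one resolution to all of them. When $c>3\mu$, heterogeneous sizes only force the communities to appear at different resolutions, and a scan or a recursion heals the partition. When $c<3\mu$, recombination can destroy a community before it has been isolated, and Eq. (14) gives the exact worst-case loss. When $c<2\mu$, a whole planted partition can remain invisible, however wide the gap between its merging and splitting thresholds.

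The results concern exact maximizers, so they do not provide efficient algorithms. We have not treated the boundary values $c=3\mu$ and $c=8\mu/3$ of the corresponding thresholds. The middle branch of Eq. (14) is exact when only one community is specified. If the rest of the graph must also consist of communities, it remains a lower bound, and we do not know whether it is attained.

Our examples also rely on correlated external edges. In benchmarks that place those edges uniformly at random, the thresholds may be more favorable. Such benchmarks may therefore miss the recombination bias, and the graphs of Section III C offer a direct test for it.
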